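# Tractable and Hard Scoring Rules for the Possible Winner Problem over Partitioned Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Possible-Winner is the problem of completing partial votes so that a given candidate wins. We study it for positional scoring rules and *partitioned* votes, which rank groups of mutually incomparable candidates. Kenig left open the rules $(2,\dots,2,1,\dots,1,0,\dots,0)$ with constant numbers of twos and zeros.

We give two deterministic polynomial-time algorithms. The first handles all rules of this form in which at least half of the entries are ones, even if the numbers of twos and zeros grow. The second handles equally spaced rules in which every intermediate value fills a constant fraction of the positions and, of any two non-adjacent values, one fills only boundedly many. This includes $4$-valued rules, so two of Kenig's hardness statements fail unless P = NP. We prove replacements, which cover every rule with at least six values.

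A P/NP-complete dichotomy follows for rules with a fixed set of values, of which at most two have linear multiplicity and the rest have bounded multiplicity. The classification is not complete beyond that. For the rule with equally many twos, ones and zeros we prove only that the problem is at least as hard as Exact Matching in general graphs.

## 1 Introduction

Voters often report less than a full ranking. Ratings and grades, for instance, sort the candidates into ordered groups and say nothing about the order within a group. Konczak and Lang [15] proposed to call a candidate a *possible winner* if it wins in some completion of the votes. For arbitrary partial orders, Betzler and Dorn [2] and Baumeister and Rothe [1] showed that this is NP-complete to decide for every pure scoring rule other than plurality and veto.

Kenig [14] studied partitioned votes. Her main theorem (Theorem 5 of the arXiv version) has three parts:

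- polynomial time for $2$-valued rules and for $(2,1,\dots,1,0)$;
- NP-completeness for rules with at least four values;
- NP-completeness for $3$-valued rules that are differentiating, meaning that they have unequal score gaps [5], or that have unboundedly many top or bottom entries.

The remaining rules have $k_2$ twos and $k_0$ zeros, for constants with $k_2+k_0>2$, and ones elsewhere. Chakraborty and Kolaitis [3] also list them as open. In the special case of manipulation, where every vote is complete or empty, Hemaspaandra and Schnoor [12] proved tractability for all rules with boundedly many values.

In this work we show that the open rules are tractable, as part of two much larger tractable classes. Both classes contain rules that [14] classifies as NP-complete. The conflict comes from one reduction in [14], to which the appendix gives a counterexample. We then prove hardness under corrected hypotheses.

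The underlying observation is that a group spanning three score values must contain *all* positions of the middle value. When these positions are numerous, such groups overlap heavily. A candidate in an overlap can gain a point in one vote and lose it in another, and this removes most of the obstacles that a flow algorithm meets.

## 2 Preliminaries

### 2.1 Orders and elections

A *partitioned vote* is an ordered partition $A_1\succ\dots\succ A_q$ of the candidates. Its extensions are the linear orders obtained by ordering each part. It is *doubly truncated* if at most one part has more than one member.

An instance of Possible-Winner consists of $m$ candidates, $n$ partitioned votes and a candidate $c$. It asks whether $c$ is a co-winner in some extension of the votes. Our results also hold for unique winners, and we indicate the changes where they arise.

### 2.2 Positional scoring rules

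A scoring rule assigns to each $m$ a non-increasing integer vector $\vec\alpha_m$, computable in time polynomial in $m$. Vectors are normalized to have last entry $0$ and greatest common divisor $1$. The rule is *pure* if each $\vec\alpha_{m+1}$ arises from $\vec\alpha_m$ by inserting an entry. We do not assume purity.

Let $0=\beta_0<\dots<\beta_d$ be the distinct values of $\vec\alpha_m$, and let $m_i$ be the multiplicity of $\beta_i$. The vector is *equally spaced* if $\beta_i=i$ for all $i$. The values $\beta_1,\dots,\beta_{d-1}$ are *intermediate*. Exponents in a vector denote repetition. For $d\ge2$ put

$$
g=\min_{0<i<d}m_i,\qquad \rho=\lceil m/g\rceil,\qquad \kappa_t=\max_{j-i\ge t}\min(m_i,m_j)\quad(t=2,3),
$$

with $\kappa_3=0$ if $d=2$. All these quantities depend on $m$.

## 3 Summary of Results

Since $2$-valued rules are tractable [14], we assume $d\geq 2$ for all large $m$.

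Exact Matching [17] asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges. It is in RP [16]. A polynomial algorithm has been announced for bipartite graphs [6], but membership in P is open for general graphs [10]. Fitzsimmons and Hemaspaandra [8] connected it to election control.

**Theorem 1.** *Consider Possible-Winner over partitioned votes. Each hypothesis below is required for all sufficiently large $m$, and $\varepsilon>0$ is a constant.*

1. *If $\vec\alpha_m=(2^{m_2},1^{m_1},0^{m_0})$ with $m_1\ge(m-1)/2$, the problem is in P.*
2. *If $\vec\alpha_m$ is equally spaced, the problem is solvable in deterministic time $(nm)^{O(\rho^4\kappa_2^2)}$. In particular, it is in P if $\rho$ and $\kappa_2$ are bounded.*
3. *If $\vec\alpha_m$ is not equally spaced, or $\rho\ge m^\varepsilon$, or $\kappa_3\ge m^\varepsilon$, the problem is NP-complete. The alternative that holds may vary with $m$.*
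4. *If $\vec\alpha_m$ is equally spaced and some $0<i<d$ satisfies $m_{i-1},m_{i+1}\ge m^\varepsilon$ and $m_i\le m/2-m^\varepsilon$, then Exact Matching in general graphs reduces to the problem in polynomial time.*

*Items 3 and 4 hold already for doubly truncated votes.*

Item 1 settles the open case of [14], with an exponent independent of $k_2$ and $k_0$. Item 4 shows that its fraction $1/2$ cannot be replaced by a smaller constant without putting Exact Matching in P. The table gives examples, with rounding ignored.

| Scoring vector | Stated in [14] | Theorem 1 |
|---|---|---|
| $(2^{k_2},1,\dots,1,0^{k_0})$, constants $k_2+k_0>2$ | open | P |
| $(2^{m/4},1^{m/2},0^{m/4})$ | NP-complete | P |
| $(2,1^{m/10},0,\dots,0)$ | NP-complete | P |
| $(3,2^{m/2-1},1^{m/2-1},0)$ | NP-complete | P |
| $(3^{m/4},2^{m/4},1^{m/4},0^{m/4})$ | NP-complete | NP-complete |
| $(2^{m/3},1^{m/3},0^{m/3})$ | NP-complete | Exact-Matching-hard |

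**Corollary 2.** *The problem is NP-complete for every rule with at least six distinct values for all large $m$.*

**Corollary 3.** *Suppose that the set of values is fixed for large $m$, that at most two values have multiplicity $\Theta(m)$, and that the others have bounded multiplicity. The problem is in P if the values are equally spaced and every intermediate value has multiplicity $\Theta(m)$. Otherwise it is NP-complete.*

In contrast with arbitrary partial orders, no such dichotomy is to be expected for all pure rules.

**Corollary 4.** *Under the Exponential Time Hypothesis (ETH), there is a pure $3$-valued rule for which the problem is neither in P nor NP-hard.*

## 4 Tractability

Throughout this section $\vec\alpha_m$ is equally spaced.

**Blocks.** We may place $c$ first within its part in every vote [14, Lemma 7], since swapping it there raises no other score. Let $b$ be the resulting score of $c$, and let $C$ be the set of the other $m-1$ candidates. For unique winners, decrease $b$ by one.

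Each part of each vote, with $c$ removed, is a *block* $v$. It consists of a set $B_v\subseteq C$ and the multiset $\mu_v$ of score values that its members share. The distinct values in $\mu_v$ are consecutive integers, and

> every value $i$ with $\min\mu_v<i<\max\mu_v$ occurs exactly $m_i$ times in $\mu_v$.

An *arrangement* $x_v$ of $v$ distributes $\mu_v$ over $B_v$, one entry per candidate. Given functions $x=(x_v)_v$, the *load* of $h\in C$ is $\sum_{v:h\in B_v}x_v(h)$. We need an arrangement of all blocks with every load at most $b$.

Let $\sigma$ be $b|C|$ minus the sum of all entries of all blocks. If $\sigma<0$, we reject. Otherwise we add $\sigma$ blocks with candidate set $C$ and multiset $(1,0,\dots,0)$. The task is now to find a *solution*: an arrangement of all blocks with every load *equal* to $b$. The number of blocks is polynomial in $nm$.

### 4.1 Rules with a majority of ones

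Let $d=2$ and $2m_1\ge|C|$. Call a block *wide* if it contains all three values. A *loose* assignment of a wide block $v$ is a function $B_v\to\{0,1,2\}$ that has the same sum as $\mu_v$ and at least $m_1$ ones.

The number of ones in a loose assignment has the parity of $m_1$. If it equals $m_1$, the assignment is an arrangement. A loose assignment has at most as many twos, and at most as many zeros, as $\mu_v$.

For a wide block $v$, let $\Pi_v$ be the following relaxation. All loads must equal $b$, the wide blocks other than $v$ may be loose, and all remaining blocks must be arranged.

**Lemma 5.** *$\Pi_v$ is decidable in polynomial time. So is the existence of a solution when no block is wide.*

*Proof.* A block that is not wide gives its least value to all members and one more point to a subset of prescribed size. The loose assignments of a wide block with $a$ twos are exactly the sums $\mathbf 1_A+\mathbf 1_{A'}$ with $|A|=a$ and $|A'|=a+m_1$. Indeed, put the twos in both sets and split the ones as needed.

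Build a graph with a vertex for each candidate, whose prescribed degree is $b$ minus the fixed points just described. For each subset to be chosen in a block other than $v$, add a vertex adjacent to the members of that block. Its prescribed degree is the size of the subset.

For $v$ we use a standard type of degree gadget (cf. [4]). Add a vertex $z$ of prescribed degree $m_1$. For each $h\in B_v$, add vertices $h',h''$ of prescribed degree one, and the edges $hh'$, $hh''$, $h'h''$, $h'z$. The possible choices are
$$\{h'h''\},\qquad \{h'z,\,hh''\},\qquad \{hh',\,hh''\}.$$
They give $h$ zero, one and two points, respectively.

In a subgraph with the prescribed degrees, $x_v$ therefore has exactly $m_1$ ones. It also has the correct sum, because the total load and all other block sums are correct. Such subgraphs thus exist exactly when $\Pi_v$ is feasible, and their existence reduces to perfect matching [19, 7]. If no block is wide, omit the gadget. ∎

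**Lemma 6.** *Suppose that some block is wide. A solution exists if and only if $\Pi_v$ is feasible for every wide block $v$.*

*Proof.* Necessity is clear. For sufficiency, start from a feasible assignment of any of the relaxations. Suppose two wide blocks are both not arranged. Each has at least $m_1+2$ ones, so they give the value $1$ to two common candidates. Change these entries to $(2,0)$ in one block and to $(0,2)$ in the other. Loads are unchanged and both blocks remain loose. By repeating this, we reach an assignment in which all blocks but one, say $v$, are arranged.

Let $x^*$ be feasible for $\Pi_v$. Consider the assignments with all loads $b$ in which $v$ is loose and all other blocks are arranged. Choose one, $x$, with the fewest ones in $v$ and, subject to that, the least $\ell_1$-distance from $x^*$. Let $P=\{h:x_v(h)=1\}$. If $|P|=m_1$ we are done, so suppose $|P|\ge m_1+2$.

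Choose $p\in P$ with $x^*_v(p)\ne1$, and reset $x_v(p)$ to $x^*_v(p)$. Now exactly one candidate has an incorrect load, which is off by one. We repeat the following step, in which $h$ is the current such candidate. We describe it for load $b+1$; for load $b-1$, reverse the order of the values.

If $h\in P\setminus\{p\}$, set $x_v(h)=0$ and stop. Otherwise choose a block $w$ with $x_w(h)>x^*_w(h)$, and distinguish three cases.

- **(a) $w=v$.** Then $h\ne p$, so $h\notin P$ and $x_v(h)=2$. Reset $x_v(h)$ to $x^*_v(h)$. If this value is $1$, stop. If it is $0$, continue at $h$, whose load is now $b-1$.
- **(b) $w\neq v$ is wide and $x_w(h)=2$.** At least $|P|+m_1-|C|\ge2$ members of $P$ have value $1$ in $w$. Choose one, $p'\ne p$. Swap the values of $h$ and $p'$ in $w$, set $x_v(p')=0$, and stop.
- **(c) Otherwise.** With $j=\min\mu_w$, we have $x_w(h)=j+1$ and $x^*_w(h)=j$. Since $x^*_w$ has no more entries $j$ than $x_w$, some $h'$ satisfies $x_w(h')=j<x^*_w(h')$. Swap the values of $h$ and $h'$ in $w$, and continue at $h'$.

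All blocks other than $v$ remain arranged. Every step that continues decreases the distance from $x^*$, so the process stops. At that point all loads are $b$, and hence $x_v$ has the correct sum.

If we stop in (a), the number of ones in $v$ is $|P|$ and the distance from $x^*$ has decreased. Otherwise the number of ones is $|P|-2\ge m_1$. Either outcome contradicts the choice of $x$. ∎

### 4.2 Rules with large intermediate levels

Write $\kappa=\kappa_2$. If $g<4000\rho^3\kappa^2$, then $m\le\rho g=O(\rho^4\kappa^2)$. Dynamic programming over the votes, storing all attainable score vectors, then takes time $(nm)^{O(m)}$, which meets the bound of Theorem 1(2). We therefore assume
$$g\ge4000\rho^3\kappa^2. \tag{1}$$

**Lemma 7.** *Among any $2\rho$ subsets of $C$ of size at least $g$, two share more than $g/(2\rho)$ candidates.*

*Proof.* Otherwise their union has size at least $2\rho g-\binom{2\rho}{2}\frac{g}{2\rho}>\rho g\ge m$. ∎

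**Links and fences.** A *link* is a pair $e=(v,i)$ with $\min\mu_v<i<\max\mu_v$. In an arrangement $y$, its *level set* is $Z_e=\{h\in B_v:y_v(h)=i\}$, which has size at least $g$.

Since $g>\kappa$, we have $d\le3$. If $d=2$, then $m_2\le\kappa$ or $m_0\le\kappa$. If $d=3$, both $m_3\le\kappa$ and $m_0\le\kappa$. Hence we can give each link one of two types:

- *upper*, with $i=d-1$ and $m_d\le\kappa$; its *rare value* is $d$;
- *lower*, with $i=1$ and $m_0\le\kappa$; its *rare value* is $0$.

The *rare set* $Q_e(y)$ consists of the at most $\kappa$ candidates to which $y_v$ gives the rare value.

A *fence* for $e=(v,i)$ is a set $W\subseteq B_v$. An arrangement *obeys* it if its values in $v$ are at least $i$ on $W$ and at most $i$ outside $W$. The algorithm maintains fences for some links, together with an arrangement $y$ that obeys them. A link without a fence is *free*. For each entry $y_v(h)$, the values allowed by the fences form an interval.

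The *excess* of $y$ is
$$\operatorname{ex}(y)=\sum_{h\in C}\max\{0,\operatorname{load}_y(h)-b\}.$$
It is zero exactly when $y$ is a solution.

**Network description.** The network has a node for each candidate. It also has a node $[v,j]$ whenever $j-1$ and $j$ both occur in $\mu_v$, so there are at most three such nodes per block. For a link $e=(v,i)$, write $e^+=[v,i+1]$ and $e^-=[v,i]$. The arcs are:

1. $h\to[v,j]$, if $y_v(h)=j$ and the fences allow this entry to become $j-1$;
2. $[v,j]\to h$, if $y_v(h)=j-1$ and the fences allow this entry to become $j$;
3. a *shortcut* $e^+\to f^-$, whenever $e$ and $f$ are distinct free links with $|Z_e\cap Z_f|\ge11$. We call such links *neighbors*.

Neighbors lie in different blocks. For $z\in Z_e$, both arcs $e^+\to z$ and $z\to e^-$ exist if $e$ is free, and only one exists if $e$ is fenced. A simple path is *safe* if it has no subpath $e^+\to z\to e^-$ with $z$ a candidate.

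**Lemma 8.** *Given a safe path from a candidate with load above $b$ to one with load below $b$, we can decrease the excess by one. The fences remain obeyed, and at most six entries of each block change.*

*Proof.* Lower the corresponding entry for every arc of the first kind, and raise it for every arc of the second kind. Safety ensures that no entry is used twice.

Treat the shortcuts one at a time. For $e^+\to f^-$, the other arcs use at most five entries in each of the two blocks. So some $z\in Z_e\cap Z_f$ is unused in both. Raise $z$ in the block of $e$ and lower it in the block of $f$.

At every visited node $[v,j]$, one entry changes from $j$ to $j-1$ and another from $j-1$ to $j$. All blocks therefore remain arranged. The first candidate of the path loses a point, the last gains one, and no other load changes. ∎

**The search.** Suppose $\operatorname{ex}(y)>0$. We grow a forest whose roots are the candidates with load above $b$. Let $R$ be its current node set. We repeatedly add an arc leaving $R$, with two exceptions:

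- **(U)** we do not add an arc from $e^+$ to a candidate while $e$ is a free upper link with $e^-\notin R$;
- **(L)** we do not add an arc $z\to e^-$ if $e$ is a free lower link and the candidate $z$ has parent $e^+$.

Every path in the forest is safe. For lower links this follows from (L). For upper links it holds because $e^-$ enters the forest before any candidate child of $e^+$.

If the forest reaches a candidate with load below $b$, we apply Lemma 8 and start a new search. If no arc can be added and no such candidate has been reached, the search *halts*.

At a halt, call a free link $e$ *blocked* if $e^+\in R$ and $e^-\notin R$. Every arc leaving $R$ is excluded by (U) or (L) for a blocked link. In particular, no shortcut leaves $R$. Consequently,
$$\text{every neighbor $f$ of a blocked link satisfies } f^+\notin R \text{ and } f^-\in R. \tag{2}$$
So no two blocked links are neighbors. By Lemma 7 and (1), there are fewer than $2\rho$ blocked links.

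For a link $f=(v,i)$, define
$$W_f=\{h\in B_v:y_v(h)>i\}\cup(Z_f\setminus R).$$
The current arrangement $y$ obeys this fence. The next lemma shows that a solution obeys it too, outside a few blocks.

**Lemma 9.** *Suppose that the search halts and that a solution $x^*$ obeys the current fences. Then some link is blocked, and $\operatorname{ex}(y)<12\rho\kappa$. Moreover, there is a set $X_0$ of fewer than $24\rho\kappa$ blocks such that $x^*$ obeys $W_f$ for every neighbor $f$ of a blocked link, provided that the block of $f$ is not in $X_0$.*

*Proof.* Define a second digraph $\Delta$ on the same nodes, with arcs
$$h\to[v,j]\ \text{ if } x^*_v(h)<j\le y_v(h),\qquad [v,j]\to h\ \text{ if } y_v(h)<j\le x^*_v(h).$$
Each node $[v,j]$ has equal in-degree and out-degree, since $y_v$ and $x^*_v$ have equally many entries that are at least $j$. At a candidate, out-degree minus in-degree is its load under $y$ minus $b$. The set $R$ contains every candidate with load above $b$ and none with load below $b$. Counting the arcs of $\Delta$ that leave and enter $R$ therefore gives
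$$\operatorname{out}(R)-\operatorname{in}(R)=\operatorname{ex}(y)>0. \tag{3}$$

We claim that if an arc of $\Delta$ between $h$ and a node of block $v$ leaves $R$, then $h\in Q_e(y)\cup Q_e(x^*)$ for a blocked link $e$ of $v$.

First suppose that the arc starts at $h\in R$. Let $j$ be largest with $x^*_v(h)<j\le y_v(h)$ and $[v,j]\notin R$.

- If $j=y_v(h)$, then $h\to[v,j]$ is an arc of the network, because the allowed values form an interval. It must be excluded by (L). So $j=1$, the lower link $(v,1)$ is blocked, and $x^*_v(h)=0$ is its rare value.
- If $j<y_v(h)$, then $[v,j+1]\in R$ and $x^*_v(h)<j<y_v(h)$. The link $(v,j)$ is free, since no fence for it could be obeyed by both $y$ and $x^*$. It is therefore blocked, and one of $x^*_v(h)$, $y_v(h)$ is its rare value.

Now suppose that the arc ends at $h\notin R$. Let $j$ be smallest with $y_v(h)<j\le x^*_v(h)$ and $[v,j]\in R$. If $j=y_v(h)+1$, the arc $[v,j]\to h$ is excluded by (U), and $x^*_v(h)=d$ is the rare value of a blocked link. Otherwise the link $(v,j-1)$ is free and blocked as before, and one of the two values is rare. This proves the claim.

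Each blocked link thus accounts for at most $2\kappa$ entries, and each entry for at most three arcs. Hence $\operatorname{out}(R)<12\rho\kappa$. By (3), some link is blocked, $\operatorname{ex}(y)<12\rho\kappa$, and fewer than $24\rho\kappa$ arcs of $\Delta$ cross between $R$ and its complement. Let $X_0$ be the set of blocks incident with these arcs.

Let $f=(v,i)$ be a neighbor of a blocked link, so that (2) applies, and suppose that $x^*$ violates $W_f$ at $h$.

- If $h\in W_f$ and $x^*_v(h)<i$, then $h\to f^-$ is in $\Delta$. This arc crosses unless $h\in R$. In that case $y_v(h)>i$, and $h\to f^+$ is a crossing arc of $\Delta$.
- If $h\notin W_f$ and $x^*_v(h)>i$, then $f^+\to h$ is in $\Delta$. This arc crosses unless $h\notin R$. In that case $y_v(h)<i$, and $f^-\to h$ is a crossing arc of $\Delta$.

In both cases $v\in X_0$. ∎

**The algorithm.** Start with any arrangement and no fences. Search and augment until the excess is zero, in which case accept, or until the search halts. Abandon the current branch if no link is blocked or if this is its $2\rho$-th halt. Otherwise choose a blocked link $e$ and do the following.

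1. Branch over all sets $X$ of at most $24\rho\kappa$ blocks that include the block of $e$. Also branch over all possible choices $Q_f$ of rare sets for the links $f$ of these blocks.
2. Give every neighbor $f$ of $e$ whose block is outside $X$ the fence $W_f$.
3. In each block $v\in X$, make at most $2\kappa$ swaps so that $y$ has the chosen rare sets. Replace its fences by $Q_f$ for an upper link $f$, and by $B_v\setminus Q_f$ for a lower link $f$.

Then resume searching. Note that $e$ and all its neighbors are now fenced, and that fenced links never become free.

**Theorem 10.** *Under (1), the algorithm accepts if and only if a solution exists. It runs in time $(nm)^{O(\rho^2\kappa^2)}$.*

*Proof.* The algorithm accepts only when it holds a solution. Each halt creates $(nm)^{O(\rho\kappa^2)}$ branches, the depth is below $2\rho$, and the work between halts is polynomial. This gives the running time.

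Suppose that $x^*$ is a solution. Follow the branch that always takes $X$ to be $X_0$ together with the block of $e$, and takes the rare sets of $x^*$. By Lemma 9, $x^*$ obeys all fences along this branch, and every halt has a blocked link. It remains to show that the branch does not reach $2\rho$ halts.

A swap increases the excess by at most three. After step 3, the excess is thus at most
$$12\rho\kappa+24\rho\kappa\cdot2\kappa\cdot3\le156\rho\kappa^2.$$
By Lemma 8, at most $4\kappa+6\cdot156\rho\kappa^2\le940\rho\kappa^2$ entries of any one block change between consecutive halts.

Suppose there are $2\rho$ halts. Let $e_t$ be the blocked link chosen at halt $t$ (any blocked link, at the last halt), and let $P_t$ be its level set at that time. For $t<u$, the link $e_u$ is still free at halt $u$. So at halt $t$ it was neither $e_t$ nor a neighbor of $e_t$, and its level set met $P_t$ in at most ten candidates. Allowing for the later changes,
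$$|P_t\cap P_u|\le10+2\rho\cdot940\rho\kappa^2\le2000\rho^2\kappa^2\le g/(2\rho).$$
This contradicts Lemma 7. ∎

## 5 Hardness

As is usual for this problem, we adjust scores by adding complete votes.

**Lemma 11** ([11, Lemma 4.7]). *Let a scoring vector, a dummy candidate and a unary integer $k$ be given. For every other candidate $h$, let $X_h$ be an integer combination of the score values, with coefficients in unary. One can construct in polynomial time complete votes in which each such $h$ scores $\lambda+X_h$ for a common $\lambda$, and the dummy trails each of them by more than $k$ times the largest score value.*

It therefore suffices to describe blocks on at most $m-2$ candidates, with a *cap* $u(h)$ on each load. The values of each block must be a run of consecutive entries of $\vec\alpha_m$. The caps must be combinations of score values with polynomially bounded coefficients.

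To obtain an election, add $c$, the dummy, and padding candidates with cap $0$. Turn each block into a doubly truncated vote in which all other positions are fixed. If $F(h)$ is the number of points that $h$ receives from fixed positions, apply Lemma 11 with $X_c=-F(c)$ and $X_h=-F(h)-u(h)$, and with $k$ the number of blocks. Then $c$ is a possible co-winner exactly when the blocks can be arranged within the caps. For unique winners and equally spaced vectors, raise all caps by one.

Below, we subtract the least value of each block from its entries and adjust the caps accordingly. We use two gadgets.

An *edge of weight $a$* is a block of two candidates at adjacent positions whose values differ by $a$. It gives $a$ points to one of its two ends.

A *selector* is available for equally spaced vectors. Take values $i<j$, a candidate set $A$, and a number $q$ with $0\le q\le m_j$ and $0\le|A|-q\le m_i$. Form a block with $q$ entries $j$, all entries strictly between $i$ and $j$, and $|A|-q$ entries $i$. Its candidates are $A$ and one new candidate for each entry strictly between $i$ and $j$, whose cap is that entry. (Private padding of this kind is also used in [14, Lemma 13].)

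No new candidate can take the value $j$, so $q$ members of $A$ receive $j-i$ points. Conversely, any $q$ members can be selected while the others receive nothing. For meeting the caps, the selector thus acts as a choice of $q$ members of $A$ that receive $j-i$ points each. It uses $\sum_{i<t<j}m_t$ new candidates.

The first reduction adapts the one of Dey and Misra [5, Theorem 6]. Satisfiability is NP-complete when each literal occurs at most twice [18].

**Lemma 12.** *There is a constant $K$ such that such a formula, of length $\ell$, reduces to Possible-Winner with $m$ candidates in time polynomial in $\ell+m$ whenever either*

- *$\vec\alpha_m$ is not equally spaced and $m\ge K\ell$, or*
- *$\vec\alpha_m$ is equally spaced and $\rho\ge K\ell$.*

*Proof.* In the first case there are edges of two weights $a>a'>0$. Create a candidate for each literal and each clause. Join complementary literals by an edge of weight $a$. Join each clause to each of its literals by an edge of weight $a'$. A literal has cap $\max(a,2a')$, and a clause with $t$ literals has cap $(t-1)a'$.

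Since $\max(a,2a')<a+a'$, a literal that receives $a$ points can accept no clause edge. Any other literal can accept all its clause edges. A clause meets its cap exactly when at least one of its edges goes to a literal. Declaring false the literals that receive $a$ points, we see that the caps can be met exactly when the formula is satisfiable. For unique winners, use the strict bounds $a+a'$ for literals, $ta'$ for clauses and $a'$ for padding candidates.

In the second case take $a=2$ and $a'=1$. Choose an intermediate value $i$ with $m_i=g$. Replace each edge of weight two by a selector on its two ends, with $q=1$ and values $i-1,i+1$. The construction has $O(\ell g)$ candidates, which is at most $m-2$ if $K$ is large enough. ∎

Independent Set is NP-complete on graphs of maximum degree three [9].

**Lemma 13.** *Independent Set on such a graph $(V,E)$ reduces to Possible-Winner with $m$ candidates in time polynomial in $m$, whenever $\vec\alpha_m$ is equally spaced and $\kappa_3\ge|V|+2$.*

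*Proof.* Choose $j-i\ge3$ with $m_i,m_j\ge|V|+2$. Make each vertex a candidate with cap $j-i$, and each graph edge an edge of weight one. Add a selector on $V$ with values $i,j$, where $q\le|V|$ is the desired size of the independent set. It uses at most $m-m_i-m_j$ new candidates, so there is enough room.

A selected vertex can accept no edge. An unselected vertex can accept all of its at most three edges. The caps can therefore be met exactly when some $q$ vertices are independent. ∎

**Lemma 14.** *Exact Matching on a graph $(V,E)$ reduces to Possible-Winner with $m$ candidates in time polynomial in $m$, whenever $\vec\alpha_m$ is equally spaced and some $0<i<d$ satisfies $m_{i-1},m_{i+1}\ge|E|$ and $2m_i+|V|+|E|+2\le m$.*

*Proof.* We may assume that $|V|$ is even, and that $k$ and $|V|/2-k$ are nonnegative and do not exceed the numbers of red and blue edges, respectively.

Make each vertex a candidate with cap one, and each graph edge a candidate with cap two. Join each graph edge to each of its two endpoints by an edge of weight one. Add two selectors with values $i-1,i+1$. One selects $k$ red edges, and the other selects $|V|/2-k$ blue edges. Together they use $2m_i$ new candidates.

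A selected graph edge has reached its cap, so it must pass one point to each endpoint. An unselected one can keep both points. The caps can thus be met exactly when the $|V|/2$ selected edges are disjoint, that is, when they form a perfect matching with $k$ red edges. ∎

## 6 Putting it all together

*Proof of Theorem 1.* The finitely many excluded values of $m$ are handled by dynamic programming. Item 1 follows from Lemmas 5 and 6. Item 2 follows from Theorem 10 and the dynamic program at the start of Section 4.2.

For item 3, membership in NP is clear. Given an instance of Satisfiability, compute equivalent instances of the source problems of Lemmas 12 and 13. Choose $m$, polynomial in their sizes, so that $m^\varepsilon$ exceeds a sufficiently large constant multiple of both. Compute $\vec\alpha_m$, and apply whichever of the two lemmas has its hypothesis satisfied.

For item 4, choose a polynomially bounded, sufficiently large $m$ with $m^\varepsilon\ge|V|+|E|+2$, and apply Lemma 14. ∎

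*Proof of Corollary 2.* If the vector is equally spaced and $d\ge5$, the values $1$ and $4$ are both intermediate. Hence $\kappa_3\ge g$ and $\rho\kappa_3\ge m$. So Theorem 1(3) applies with $\varepsilon=1/2$. ∎

*Proof of Corollary 3.* If the values are not equally spaced, or if an intermediate value has bounded multiplicity, apply Theorem 1(3). Otherwise $\rho$ is bounded, and there are two possibilities. Either $d=2$ and one of $m_0,m_2$ is bounded, or $d=3$ and both $m_0,m_3$ are bounded. In each case $\kappa_2$ is bounded, and Theorem 1(2) applies. ∎

*Proof of Corollary 4.* Take a pure rule that, for large $m$, is $(2,1^g,0^{m-g-1})$ with $g=\lceil m/\log^2m\rceil$. Here $\kappa_2=1$ and $\rho=\Theta(\log^2m)$. Theorem 1(2) gives a quasi-polynomial algorithm, so NP-hardness would contradict ETH.

Lemma 12 encodes a formula of length $\ell$ with $m=2^{O(\sqrt\ell)}$. A polynomial algorithm would therefore decide such formulas in time $2^{O(\sqrt\ell)}$. Limiting the occurrences of literals increases the length only linearly [18], so this contradicts ETH by the sparsification lemma [13]. ∎

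**What remains open.** The main unresolved rules are the equally spaced ones with bounded $\rho$ and $\kappa_3$ that have three consecutive values of large multiplicity and fall outside Theorem 1(1). For those covered by Theorem 1(4), such as $(2^{m/3},1^{m/3},0^{m/3})$, we know neither membership in RP nor NP-hardness. We also do not determine the exact boundary of P when $\rho$ or $\kappa_2$ grows slowly.

## Appendix: The reduction in Lemma 14 of [14]

The two affected hardness statements of [14] rest on its Lemma 14 (arXiv numbering), a reduction from 3-Dimensional Matching. For each triple $(x,y,z)\in\mathcal S$, it creates a block $\{x,y,z\}\cup H$ with values $(2,1,\dots,1,0)$, up to a shift. The same padding set $H$ is used in all these blocks. If $n_e$ is the number of triples containing the element $e$, the caps on the points from these blocks are
$$u(x)=2(n_x-1),\qquad u(y)=n_y+1,\qquad u(z)=1,\qquad u(h)=|\mathcal S|\quad(h\in H).$$
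The proof argues that no member of $H$ can take the top position of a block. This fails when $H$ has two members $h,h'$. Consider the triples
$$(x_1,y_1,z_1),\quad(x_1,y_2,z_2),\quad(x_2,y_1,z_2),\quad(x_2,y_2,z_1).$$
Any two of them intersect, so there is no perfect matching. In the four blocks, give the values $(2,0)$ to the pairs
$$(y_1,z_1),\quad(y_2,z_2),\quad(h,h'),\quad(h',h),$$
respectively, and give $1$ to all other members. Each $x_i$ receives $2$ points, each $y_i$ receives $3$, each $z_i$ receives $1$, and each member of $H$ receives $4$. All caps are met, so a no-instance is mapped to a yes-instance.
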